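# Inapproximability of Optimal Control for Open Multiclass Queueing Networks with Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the minimum long-run holding cost of an open multiclass queueing network can be approximated. Arrivals are Poisson, service times are exponential, scheduling is preemptive, holding costs are linear and class-dependent, and the number of stations is part of the input. If $\rho<1$ is the largest station load, processor sharing is within a factor $1/(1-\rho)$ of optimal. We prove that this exponent cannot be improved unless P = NP. For every $\eta>0$, it is NP-hard to approximate the optimal cost within $(1-\rho)^{-(1-\eta)}$, even with fixed routes, equal service rates, and polynomially bounded data.

With probabilistic routing and $n$ classes, approximation within $n^{1/2-\eta}$ is PSPACE-hard for polynomially bounded data, and EXPTIME-hard for data written in binary. The latter result excludes polynomial-time algorithms unconditionally. Moreover, unless PSPACE = MA, stationary policies described by circuits of polynomial size cannot attain this factor on all networks. In contrast, the fluid relaxations of these networks have an efficient approximation scheme, due to Fleischer and Sethuraman.

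## 1 Introduction

Fluid relaxations were developed as tractable substitutes for the optimal control problem in a multiclass queueing network. This paper is about the control problem itself. Our main results limit the accuracy that any efficient method, based on a relaxation or not, can guarantee for it. We first define the problem and explain the question, then review earlier work and describe our results.

### 1.1 Problem description and formulation

A network has single-server stations and job classes $k=1,\dots,n$. Each class is served at one station. Class $k$ has an external Poisson arrival rate $a_k\ge0$, a service rate $\mu_k>0$, and a holding cost $h_k>0$ per job per unit time. After service, a job of class $k$ moves to class $l$ with probability $P_{kl}$, and leaves with the remaining probability. The matrix $P$ has spectral radius less than one. The network has *fixed routes* if every entry of $P$ is 0 or 1.

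The throughputs are $\lambda=(I-P^{\mathsf T})^{-1}a$, and class $k$ has load $\rho_k=\lambda_k/\mu_k$. The load of a station is the total load of its classes. We write $\rho$ for the largest station load, and assume $\rho<1$.

Let $Q_k(t)$ be the number of class $k$ jobs at time $t$, with $Q(0)=0$. A *policy* chooses efforts $e_k(t)\ge 0$ that sum to at most one at each station, with $e_k(t)=0$ when $Q_k(t)=0$. Class $k$ then completes services at rate $\mu_ke_k(t)$. A policy may preempt, idle, randomize, and use the entire past.

**The network control problem:** Determine the infimum $\mathsf{OPT}$, over all policies, of the cost

$$\limsup_{\tau\to\infty}\ \frac1\tau\ \mathbb E\int_0^\tau h^{\mathsf T}Q(t)\,dt .$$

An algorithm *approximates within a factor* $r$ if it outputs a number between $\mathsf{OPT}$ and $r\cdot\mathsf{OPT}$.

### 1.2 Motivation

This model describes a factory or a communication network in which several products compete for the same machines. The usual approach to it has two steps. One solves a relaxation in which jobs are replaced by a divisible, deterministic fluid, and one translates the solution into a rule for the original system. Fleischer and Sethuraman [9] showed that the first step is tractable. They drain a fluid network at cost at most $1+\varepsilon$ times the minimum plus $\delta$, in time polynomial in the input size, $1/\varepsilon$, and $\log(1/\delta)$.

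The guarantees for the second step are typically asymptotic: the network is fixed while the number of jobs grows or the load tends to one. One would like a guarantee in the style of [9] for the stochastic network itself. Failing that, one would like some efficiently solvable relaxation whose value is always within a moderate factor of $\mathsf{OPT}$. We show that neither exists.

### 1.3 Previous work and related problems

Fluid solutions yield asymptotically optimal schedules for job shops [3] and asymptotically optimal policies for queueing networks [15]. Brownian control problems describe optimal costs in heavy traffic [5], and can now be attacked numerically in high dimension [1]. Linear and convex programs give lower bounds on $\mathsf{OPT}$ [4]. Policies represented by neural networks perform well in experiments [8].

The closest earlier result is due to Papadimitriou and Tsitsiklis [16], who proved that a queueing network control problem is EXPTIME-complete. Their networks are closed, their controller makes routing as well as sequencing decisions, and their objective is weighted throughput. Their theorem concerns the exact optimal value. We know of no earlier hardness of approximation result for the open sequencing problem above.

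Shah, Tse, and Tsitsiklis [17] proved that low-delay scheduling is hard in wireless networks whose feasible schedules are the independent sets of a graph. There the combinatorial constraint is part of the model. In our model the stations are constrained separately, and testing whether the network can be stabilized is trivial. Gamarnik and Katz [10] proved undecidability results for the stability of a prescribed policy, which is a different question.

We borrow several tools from complexity theory. Condon, Feigenbaum, Lund, and Shor [7] used proof systems to show that stochastic optimization problems are PSPACE-hard to approximate. Our verifier is a version of the protocol of Goldwasser, Kalai, and Rothblum [12], which builds on the sum-check method [14, 18]. We use its round-by-round soundness, a notion isolated in [6]. Random permutation of colors comes from the zero-knowledge proof of Goldreich, Micali, and Wigderson [11]. Our use of a code to obtain a polynomial gap is in the spirit of Umans [19].

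### 1.4 Our Contribution

Our first result identifies the best approximation factor as a power of $1/(1-\rho)$. The classical formula for processor sharing gives the exponent one. Every smaller exponent is NP-hard to achieve, even with fixed routes, equal service rates, and polynomially bounded data (Theorem 4.1).

Our second result needs no unproved hypothesis. With probabilistic routing and binary data, approximation within $n^{1/2-\eta}$ is EXPTIME-hard, and so is impossible in polynomial time. With polynomially bounded data it is PSPACE-hard (Theorem 4.4). Section 5 shows that good stationary policies need not even have short descriptions, unless PSPACE = MA. All of these results use unequal holding costs, loads close to one, and a growing number of stations.

The construction rests on one of the simplest networks discussed in [9], a tandem in which holding becomes more expensive toward the exit. A stream of very small jobs passes through stations $u$ and $v$ and almost saturates both. Station $u$ can hardly ever idle. Hence any other work done at $v$ builds an expensive pile of small jobs in front of $v$, and the pile can be cleared only while $u$ is occupied with something else.

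We let a rare and urgent job occupy $u$ for about $3/2$ units of time. Each of its arrivals then allows about $3/2$ units of other work at $v$. Fluid could use all of this allowance. Jobs of size one that are too expensive to leave unfinished can use only one unit. Many such tandems force the controller to solve an integer packing problem at each arrival of the urgent job. Random routing supplies coin tosses, and waiting jobs supply memory, so the controller can be made to act as the prover in an interactive proof.

## 2 Preliminaries

### 2.1 Input form and size

All data are rational numbers written in binary. A family of instances has *polynomially bounded data* if all numerators and denominators are at most $n^{O(1)}$. The exponent may depend on the constant $\eta$ in the statement at hand. In Section 3, constants hidden in $O(\cdot)$ are absolute.

### 2.2 Basic estimates

**Lemma 2.1** *Under a policy of finite cost, the expected number of class $k$ completions in $[0,\tau]$ is $\lambda_k\tau-o(\tau)$, and the expected effort spent on class $k$ is $\rho_k\tau-o(\tau)$.*

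**Proof:** The number of jobs at time $\tau$ is at most the number at an earlier time $s$ plus the arrivals in between. Averaging over $s\in[\tau-\sqrt\tau,\tau]$ gives $\mathbb EQ(\tau)=o(\tau)$. The vector $D(\tau)$ of completions satisfies $\mathbb EQ(\tau)=a\tau-(I-P^{\mathsf T})\mathbb ED(\tau)$. Finally, $\mathbb ED_k(\tau)$ is $\mu_k$ times the expected effort. □

**Corollary 2.2** $\ \sum_kh_k\rho_k\le\mathsf{OPT}\le\frac1{1-\rho}\sum_kh_k\rho_k$.

**Proof:** The lower bound follows from $Q_k(t)\ge e_k(t)$ and Lemma 2.1. Under processor sharing, a class $k$ at a station of load $\rho'$ has mean queue length $\rho_k/(1-\rho')$ [2]. □

We use two forms of Kingman's bound [13]. The first is standard: if a process with stationary independent increments starts at zero and has mean $-\gamma<0$ and variance $w$ per unit time, then its supremum has mean at most $w/(2\gamma)$. The second is the following.

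**Lemma 2.3** *Divide time into cycles. In cycle $k$, of length $\Gamma_k$, an initially empty queue receives $A_k$ jobs and $D_k$ service opportunities. Each opportunity removes a job if one is present. Suppose the triples $(\Gamma_k,A_k,D_k)$ are identically distributed, have finite second moments, and are independent of earlier cycles. If $\gamma=\mathbb ED-\mathbb EA>0$, then the long-run mean queue length is at most*

$$\frac{\mathbb E(A-D)^2+\mathbb EA^2}{2\gamma}+\frac{\mathbb E[A\Gamma]}{\mathbb E\Gamma}.$$

**Proof:** Let $Z_k$ be the queue length when cycle $k$ starts. Either no opportunity is wasted or the queue empties during the cycle, so $Z_{k+1}\le\max\{Z_k+A_k-D_k,\,A_k\}$. Hence the conditional mean of $Z_{k+1}^2-Z_k^2$ is at most $\mathbb E(A-D)^2+\mathbb EA^2-2\gamma Z_k$. Sum this over the cycles that start before $\tau$, whose expected number is $\tau/\mathbb E\Gamma+o(\tau)$. The claim follows because the area under the queue length in cycle $k$ is at most $(Z_k+A_k)\Gamma_k$. □

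## 3 Structure and Use of the Reduction

We reduce from a combinatorial game, defined in Section 3.1. Section 3.2 turns a game into a network. Section 3.3 converts a good strategy into a cheap policy, and Section 3.4 shows that every cheap policy plays the game.

### 3.1 Selection games

A *selection game* has a finite set of *options*, partitioned into *groups*. An option in a group of size $g$ has *weight* $1/g$. A *constraint* is a set of options of total weight at most one. The game comes with a list of constraints, which includes every group. The *size* $m$ of the game is the sum of the cardinalities of its constraints.

There are *coin groups*, each of size two, and *free groups*. There are also $q\ge0$ pairs consisting of a *write group* and a *read group*. The options of the two groups in a pair are matched one to one, and each matched couple is a *token type*. The player holds a multiset of tokens, called the *inventory*.

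In each round, nature selects one option from every coin group, uniformly and independently of the past. The player then selects one option from every other group. Each selected write option adds a token of its type, and each selected read option removes one. The round is *legal* if no constraint contains two selected options and the resulting inventory is nonnegative.

The game is *perpetual* if some randomized strategy, with a random initial inventory of $q$ tokens, has the following properties.

1. Every round is legal.
2. The first round reads the initial tokens, and every later round reads the tokens written in the preceding round.
3. In each free group and each write group, the options selected in successive rounds are independent and uniformly distributed.

The third property lets us choose arrival rates without knowing the strategy.

The game is *$(K,T)$-losing* if, from any inventory of at most $K$ tokens and under any strategy, the first $T$ rounds are all legal with probability at most $1/2$.

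### 3.2 The network of a game

Fix a game and positive integers $\alpha$ and $T$. With $C_1$ a sufficiently large even constant, put

$$\delta=\frac1{C_1m^3T^2},\qquad \nu=\frac{\delta}{\alpha m^2},\qquad \theta=\nu m^2=\frac\delta\alpha,\qquad \sigma=\delta\nu,\qquad \varepsilon=\sigma\nu .$$

Let $L$ be an even integer with $L\ge1300\ln(1/\delta)$. Unless we say otherwise, it is the smallest one.

For each constraint $i$ there are two stations, $u_i$ and $v_i$. A *phase* is a class with service rate $L$. The *leg* of an option is a route that visits $v_i$, for each constraint $i$ containing the option, and spends $L$ consecutive phases there. Thus each visit takes mean time one. Different legs use different classes. There are three kinds of jobs.

- **Fillers.** For each $i$, fillers arrive at rate $(1-\sigma-\frac32\nu)/\varepsilon$. They are served at $u_i$ and then at $v_i$, at rate $1/\varepsilon$ in both places.
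- **Triggers.** These arrive at rate $\nu$. For each coin group in turn, a trigger follows the leg of one of its two options, chosen with equal probabilities. It then visits every $u_i$ for $3L/2$ phases and leaves.
- **Option jobs.** For each option in a free or write group of size $g$, jobs arrive at rate $(1-\delta)\nu/g$ and follow its leg. A job of a free option then leaves. A job of a write option continues along the leg of the matching read option and then leaves.

Triggers and option jobs are called *large*. The holding costs are as follows.

| Class | Cost |
|---|---|
| first class on the route of a filler or an option job (*entry class*) | $\varepsilon\nu^2\sigma$ |
| first class of a read leg (*storage class*) | $\theta/q$ |
| fillers at $v_i$ | $\varepsilon$ |
| every other class, including all trigger classes (*urgent class*) | $1$ |

The load of $u_i$ is $1-\sigma$. A constraint has weight at most one, so the load of $v_i$ is at most $1-\sigma-\nu/2$. Hence

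$$\frac1{1-\rho}=\frac1\sigma=O(\alpha m^8T^4),\qquad n\le4mL. \tag{1}$$

All numerators and denominators are polynomial in $m$, $\alpha$, and $T$. If the game has no coin groups, the routes are fixed.

### 3.3 A policy of low cost

**Lemma 3.1** *If the game is perpetual, then $\mathsf{OPT}=O(\theta)$.*

**Proof:** Let $t_1<t_2<\cdots$ be the arrival times of triggers. The policy holds one *session* for each trigger. Sessions run one at a time, in order of arrival, and each starts as early as possible. The policy also plays the perpetual strategy on paper, one round per session.

A station is *blocked* while it is withheld from fillers. Session $k$ consists of the following steps, performed one after another with full effort.

1. Move the trigger through its coin legs. This reveals nature's selection. Make the strategy's selection in response.
2. For each selected free or write option, move one job through its leg, provided a job that arrived before $t_k$ is waiting in its entry class. Move each job stored by the preceding session through its read leg.
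3. Block each $v_i$ not yet visited in this session, for a simulated duration of $L$ phases.
4. For each $i$, move the trigger through $u_i$. If this takes less time than $v_i$ was blocked in this session, keep $u_i$ blocked for the difference.

The selection is legal, so each $v_i$ is blocked exactly once, for a time $V_i$ distributed as a sum of $L$ phase times. Afterwards $u_i$ is blocked for time $\max\{U_i,V_i\}$, where $U_i$ is an independent sum of $3L/2$ phase times. The session lengths $S=\sum_i(V_i+\max\{U_i,V_i\})$ are therefore independent and identically distributed, with $\mathbb ES\le4m$ and $\mathbb ES^2=O(m^2)$. Thus the sessions form an M/G/1 queue of load at most $4m\nu\le1/2$.

When unblocked, $u_i$ serves fillers with effort $1-\sigma/4$, and $v_i$ serves them with effort one. We generate these services from Poisson processes of service opportunities, independent of the blocking schedule. We now bound the cost of each kind of class.

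*Urgent and storage classes.* By the Pollaczek–Khinchine formula, the mean number of triggers is $O(m\nu)$. At most one option job is in an urgent class, and only during a session. At most $2q$ jobs are in storage. These classes cost $O(\theta)$ in total.

*Fillers at $v_i$.* Fix a time $t$. Let $D_i(t)$ be the value of $V_i$ in the session under way at $t$, or zero if there is none. For $s\le t$, let $b_u,b_v$ be the unblocked times of the two stations in $[s,t]$, and let $N_u,N_v$ count their service opportunities there. In every session, the block of $v_i$ is followed by a block of $u_i$ that is at least as long. Hence $b_u-b_v\le D_i(t)$, and

$$\varepsilon(N_u-N_v)\le\Big[\varepsilon N_u-\big(1-\tfrac\sigma8\big)b_u\Big]+\Big[\big(1-\tfrac\sigma8\big)b_v-\varepsilon N_v\Big]+D_i(t).$$

The holding cost of the fillers at $v_i$ at time $t$ is at most the supremum of the left side over $s$. Condition on the blocking schedule and run time backward from $t$. In its own unblocked time, each bracket has drift $-\sigma/8$ and variance at most $\varepsilon$ per unit time. Its supremum therefore has mean at most $4\varepsilon/\sigma=4\nu$. The long-run mean of $\sum_iD_i(t)$ is at most $\nu\,\mathbb ES^2$. The total cost is $O(\nu m^2)=O(\theta)$.

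*Entry classes of option jobs.* Consider an option in a group of size $g$. Regard a job used in session $k$ as leaving at $t_k$. This undercounts the queue by at most the number of triggers present. Apply Lemma 2.3 with the cycles $(t_{k-1},t_k]$, where $t_0=0$. The play is independent of the arrival times, so property 3 gives $\gamma=\delta/g$. The mean queue length is $O(m/\delta)$, and these classes cost $O(\theta)$ in total.

*Entry classes of fillers.* Using $y^+\le(5/L)e^{Ly/5}$, we get

$$\mathbb E(V_i-U_i)^+\le\frac5L\Big(\frac54\Big)^L\Big(\frac56\Big)^{3L/2}\le\frac\delta4 .$$

So $u_i$ is blocked for a fraction at most $\frac32\nu+\sigma/4$ of the time. The effort it offers to fillers then exceeds their load by at least $\sigma/2$. Apply Lemma 2.3, where a cycle is an idle period of the session queue followed by a busy period. Here $\mathbb E\Gamma\ge1/\nu$. Also $\mathbb E\Gamma^2=O(1/\nu^2)$, since a busy period has second moment $\mathbb ES^2/(1-\nu\mathbb ES)^3$. We have $\gamma\ge\sigma/(2\varepsilon\nu)$, and $A$ and $D$ have second moments $O(1/(\varepsilon\nu)^2)$. The mean queue length is $O(1/(\varepsilon\nu\sigma))$, so these classes cost $O(m\nu)$ in total. □

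### 3.4 Structure of a policy of low cost

Now consider an arbitrary policy. Call $[t_k,t_{k+1})$ *round* $k$ of the network, and let $R_k$ be the number of jobs in urgent classes just before $t_k$. We call round $k$ *legal* if $R_k=R_{k+1}=0$ and the legs completed in it, counted with multiplicity, include exactly one from each group and at most one from each constraint.

We may suppose that a trigger draws its coin options on arrival, hidden from the policy until it is routed. Consecutive legal rounds of the network are then legal rounds of the game. Nature's selection is the draw of the trigger that opens the round, and the inventory is the content of the storage classes.

**Lemma 3.2** *Suppose a policy has cost at most $\alpha\theta$. Then for some $k$, with probability at least $0.7$, we have $h^{\mathsf T}Q(t_k-)\le10\alpha\theta$ and rounds $k,\dots,k+T-1$ are all legal.*

**Proof:** For nonnegative random variables $Y_k$, write

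$$\langle Y\rangle=\limsup_{\tau\to\infty}\frac1{\nu\tau}\,\mathbb E\sum_{k:\,t_{k+1}\le\tau}Y_k .$$

This average is subadditive and obeys the Cauchy–Schwarz inequality. Triggers arrive as a Poisson process, so

$$\mathbb E\sum_{t_k\le\tau}h^{\mathsf T}Q(t_k-)=\nu\,\mathbb E\int_0^\tau h^{\mathsf T}Q(t)\,dt .$$

Thus both $h^{\mathsf T}Q(t_k-)$ and $h^{\mathsf T}Q(t_{k+1}-)$ have average at most $\alpha\theta=\delta$. The same bound holds for $R_k$ and $R_{k+1}$.

Fix a constraint $i$, and define the following quantities for round $k$.

- $I$ is the unused capacity of $u_i$.
- $\Pi$ is $\varepsilon$ times the number of fillers at $v_i$ when the round ends.
- $U$ and $B$ are the efforts spent on large jobs at $u_i$ and at $v_i$.
- $U+M_u$ and $B+M_v$ are the numbers of phases completed at $u_i$ and at $v_i$, divided by $L$.
- $F_u$ and $F_v$ are the efforts spent on fillers, and $F_u-F_v+M$ is $\varepsilon$ times the change in the number of fillers at $v_i$.

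We have $\langle\Pi\rangle\le\delta$, and Lemma 2.1 gives $\langle I\rangle\le\sigma/\nu=\delta$. The terms $M$, $M_u$, and $M_v$ are increments of compensated counting processes. Their quadratic variations give

$$\langle M^2\rangle\le2\varepsilon/\nu\le\delta,\qquad \langle M_u^2\rangle\le\tfrac{3}{2L}\le 1,\qquad\langle M_v^2\rangle\le\tfrac1L\le1 .$$

The length of the round equals $F_u+U+I$ and is at least $F_v+B$. Since $F_u-F_v+M\le\Pi$, we obtain

$$B\le U+I+\Pi+|M|. \tag{2}$$

Call the round *dirty* if $R_k+R_{k+1}\ge1$, or if one of the following holds for some $i$:

(a) one of $I$, $\Pi$, $|M|$ exceeds $0.05$;

(b) $U>1.55$, although at most $3L/2$ phases are completed at $u_i$;

(c) $B\le1.7$, although at least $2L$ phases are completed at $v_i$.

Measured against the effort spent on large jobs, the phase completions at a station form a Poisson process of rate $L$, whatever the policy. By the Chernoff bounds, (b) and (c) each have probability at most $e^{-L/1300}\le\delta$, given the history at $t_k$. Markov's inequality handles the other cases. Hence $\langle\mathbf 1_{\rm dirty}\rangle=O(m\delta)$.

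Let $X$ be the number of legs from constraint $i$ completed in the round. Each was either under way at the start or performed entirely within the round. So $X\le R_k+B+M_v$.

If the round is not dirty, only one trigger is served in it, and so $U\le1.55$. Then (2) gives $B\le1.7$, so $B+M_v<2$ and $X\le1$. Thus a round that is not dirty respects every constraint.

It remains to show that few rounds omit a group. For this we check that dirty rounds cannot carry much of the throughput. In every round, $U+M_u\le\frac32(1+R_k)$. Combining this with (2),

$$X\le\tfrac32+\tfrac52R_k+I+\Pi+|M|+|M_u|+|M_v| .$$

The Cauchy–Schwarz inequality now gives $\langle X\mathbf 1_{\rm dirty}\rangle=O(\sqrt{m\delta})$.

Suppose constraint $i$ is a group. By Lemma 2.1, the expected number of its legs completed by time $\tau$ is at least $(1-\delta)\nu\tau-o(\tau)$. The time before $t_1$ and the last unfinished round account for $o(\tau)$ of them. Dirty rounds account for $O(\sqrt{m\delta})\nu\tau$, and each other round for at most one. So the indicator that a round completes no leg of this group has average $O(\sqrt{m\delta})$. Summing over the groups,

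$$\langle\mathbf 1_{\rm illegal}\rangle=O(m^{3/2}\sqrt\delta)\le\frac1{10T},$$

provided $C_1$ is large enough.

Let $\mathcal F_k$ be the event that $h^{\mathsf T}Q(t_k-)>10\alpha\theta$ or that one of the rounds $k,\dots,k+T-1$ is illegal. Then $\langle\mathbf 1_{\mathcal F}\rangle\le0.2$. If every $\mathcal F_k$ had probability at least $0.3$, the law of large numbers for $t_k$ would give $\langle\mathbf 1_{\mathcal F}\rangle\ge0.3$. □

**Theorem 3.3** *There is an absolute constant $C$ with the following property. If the game is perpetual, then $\mathsf{OPT}\le C\theta$. If the game is $(10\alpha q,T)$-losing, then $\mathsf{OPT}\ge\alpha\theta$.*

**Proof:** The first claim is Lemma 3.1. For the second, a state with holding cost at most $10\alpha\theta$ has at most $10\alpha q$ jobs in storage. Given any history ending in such a state, the next $T$ rounds are all legal with probability at most $1/2$. By Lemma 3.2, no policy has cost at most $\alpha\theta$. □

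## 4 Hardness of Approximating the Minimum Cost

By Theorem 3.3, an approximation within any factor below $\alpha/C$ distinguishes perpetual games from losing ones. We apply this first to games without coins or tokens, and then to general games.

### 4.1 Fixed routes

**Theorem 4.1** *For every $\eta>0$, it is NP-hard to approximate $\mathsf{OPT}$ within $(1-\rho)^{-(1-\eta)}$. This holds for networks with fixed routes, equal service rates, and polynomially bounded data.*

**Proof:** We reduce from graph 3-colorability. Give each vertex a free group whose options are the three colors. For each edge and each color, add the constraint consisting of that color at the two ends of the edge. It has weight $2/3$.

If the graph has a proper coloring, select it in every round, with the colors renamed by a fresh uniformly random permutation. This shows that the game is perpetual. Otherwise no round is legal, and the game is $(0,1)$-losing.

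Build the network with $T=1$, $\alpha=m^j$ for a constant $j$, and $L=1/\varepsilon$. All service rates equal $1/\varepsilon$, and the number of classes and the data are polynomial in $m$. By (1), $(1-\rho)^{-(1-\eta)}=O(m^{(j+8)(1-\eta)})$. For $j>8/\eta$ and large $m$, this is less than $\alpha/C$. □

**Remarks** 1. Corollary 2.2 achieves the exponent one, so the exponent in Theorem 4.1 is sharp.

2. With the smallest admissible $L$, the number of classes does not depend on $\alpha$. So if service rates may differ, approximation within any fixed power of $n$ is NP-hard for fixed routes and polynomially bounded data. Taking $\alpha=2^{m^j}$ gives NP-hardness within $2^{\ell^{1-\eta}}$ for inputs of $\ell$ bits.

3. Selecting each option to the fractional extent of its weight satisfies every constraint, whether or not the graph is colorable. The difficulty lies in the indivisibility of jobs, which a fluid relaxation discards.

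### 4.2 Probabilistic routes

We now make the player act as a prover. A verifier has *states*, encoded by $p$ bits, and draws a uniformly random bit string $r$ at each step. A polynomial-time predicate $\mathrm{Step}(s,r,s')$ tells which states $s'$ the prover may move to from $s$ after seeing $r$. The next lemma is the protocol of [12], arranged to restart whenever it accepts. We include a proof because we need this exact form.

**Lemma 4.2** *Let $\mathcal L$ be a language in EXPTIME. For an input $x$ and $\zeta\in(0,1)$, one can construct a verifier and an integer $T_0$ in time polynomial in $|x|$ and $\log(1/\zeta)$. A step never leaves the state unchanged, and the following hold.*

*(i) If $x\in\mathcal L$, there is a nonempty set of states such that, from each of them and for every $r$, some step stays in the set.*

*(ii) If $x\notin\mathcal L$, each state has a set of "lucky" values of $r$, of probability at most $\zeta$. Every sequence of $2T_0$ consecutive steps includes one whose $r$ is lucky for the state it leaves.*

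*The integer $T_0$ does not depend on $\zeta$. If $\mathcal L$ is in PSPACE, it can be taken polynomial in $|x|$.*

**Proof:** We work over a finite field $\mathbb F$ of characteristic two. We first define functions $V_0,\dots,V_\Delta:\{0,1\}^N\to\mathbb F$, with $N$ polynomial in $|x|$, such that

$$V_{t+1}(w)=\sum_{y^1,y^2,y^3\in\{0,1\}^N}\beta(w,y^1,y^2,y^3)\ G\big(V_t(y^1),V_t(y^2),V_t(y^3)\big). \tag{3}$$

Here $G$ is a polynomial of constant degree, and $x\in\mathcal L$ exactly when $V_\Delta$ takes a specified value at a specified point.

For EXPTIME, run a one-tape machine for $\Delta=2^N$ steps on a cyclic tape of $2^N$ cells, with $N$ large enough that it halts and leaves its answer in cell zero. Let $V_t(w)$ encode cell $w$ at time $t$, including the machine's state if the head is there. Then $G$ interpolates the local update rule, and $\beta$ is the indicator of $(y^1,y^2,y^3)=(w-1,w,w+1)$.

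For PSPACE, use a deterministic machine with a unique accepting configuration, which is its own successor. Let $V_t(c,c')$ indicate that configuration $c$ leads to $c'$ in $2^t$ steps. Then $\Delta$ is polynomial, and $G$ is the product of its first two arguments. The function $\beta$ indicates that $w=(c,c')$, $y^1=(c,c'')$, $y^2=(c'',c')$ for some $c''$, and $y^3=0$.

Extend $\beta$ and each $V_t$ to multilinear polynomials. Then (3) holds for all $w\in\mathbb F^N$. We can evaluate $\beta$ and $V_0$ in polynomial time. Indeed, if a finite automaton recognizes a predicate by reading its arguments in parallel, the multilinear extension is given by a product of transition matrices. This covers $\beta$ in both cases, and $V_0$ in the second. In the first case, $V_0$ is constant on the cube outside $O(|x|)$ points.

A *claim* specifies $t$, a point $w\in\mathbb F^N$, values in $\mathbb F$ for the first $j$ of the $3N$ summation variables in (3), and an alleged value for the sum over the others. The *opening claim* is the assertion about $V_\Delta$ that is equivalent to $x\in\mathcal L$. A state is a claim together with a univariate polynomial $f$ of degree at most $d=O(N)$ that passes a test. The value $r$ is uniform in $\mathbb F$. There are two cases.

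- If $j<3N$, the *correct* $f$ is the partial sum as a function of variable $j+1$. The test is that $f(0)+f(1)$ equals the alleged value. The next claim sets this variable to $r$ and alleges the value $f(r)$.
- If $j=3N$, let $\psi$ be the quadratic curve passing through $y^1,y^2,y^3$ at three fixed field elements $z_1,z_2,z_3$. The correct $f$ is $V_t\circ\psi$. The test is that $\beta(w,y^1,y^2,y^3)\,G(f(z_1),f(z_2),f(z_3))$ equals the alleged value. The next claim is $V_t(\psi(r))=f(r)$. When $t=0$, this is checked directly instead. If it is true, the next claim is the opening claim, and if it is false, no step is possible.

A step may lead to any state that carries the next claim. A full pass takes $T_0=(3N+1)\Delta$ steps, and every step changes $(t,j)$.

For (i), take the states with a true claim and the correct polynomial. For (ii), call $r$ lucky if $f$ is incorrect but agrees with the correct polynomial at $r$. This has probability at most $d/|\mathbb F|$, which we make at most $\zeta$. The correct polynomial fails the test of a false claim. So without luck, a false claim is followed by a false claim. A sequence of steps reaches the opening claim, which is false, in fewer than $T_0$ steps. Without luck it then fails the direct check within $T_0$ further steps. □

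We cannot store the verifier's state with one token per bit. A controller that pays twice the optimal cost could hold both values of every bit and read whichever it likes. We store a Reed–Solomon codeword instead, and show that a larger inventory only allows the player to run a few copies of the verifier side by side.

**Lemma 4.3** *Given $\mathcal L$ and $x$ as in Lemma 4.2 and a positive integer $\alpha$, one can construct a selection game of size $m\le\alpha^2\,\mathrm{poly}(|x|,\log\alpha)$, in time polynomial in $|x|$ and $\alpha$. It is perpetual if $x\in\mathcal L$, and $(10\alpha q,\,80\alpha T_0)$-losing otherwise.*

**Proof:** Put $\kappa=10\alpha$ and $T=8\kappa T_0$, and take the verifier with $\zeta=1/(8\kappa T)$. Let $q$ be the least power of two exceeding $20\kappa p$. A *codeword* for the state $s$ is a polynomial

$$c(z)=c_0+\sum_{j=1}^ps_jz^j$$

over $\mathbb F_q$, where the *mask* $c_0\in\mathbb F_q$ is arbitrary. Distinct codewords agree at no more than $p$ points.

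*The game.* For each $z\in\mathbb F_q$, create a write group and a read group with options indexed by $\mathbb F_q$. Token types are thus pairs $(z,\text{value})$. Create a coin group for each bit of $r$.

Consider a Boolean circuit whose inputs are $r$, the $q$ values read, the $q$ values written, and auxiliary bits describing two states $s,s'$ and two masks. It accepts if the values read form the codeword of $s$, the values written form the codeword of $s'$, and $\mathrm{Step}(s,r,s')$ holds. Its size is $q\cdot\mathrm{poly}(|x|,\log\alpha)$.

The standard reduction to 3-colorability turns this circuit into a graph of proportional size. The graph has a triangle with vertices $0,1,2$, and a vertex for each input bit. Suppose each vertex $j$ of the triangle has color $j$. Then a coloring of the input vertices extends to a proper coloring exactly when it uses only colors 0 and 1 and the circuit accepts it. Represent this graph by free groups and constraints as in Theorem 4.1.

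We must link the colors to the coins and tokens. Suppose that $\phi$ and $\phi'$ map two groups onto the same set, each taking all values equally often. For each value $e$, add the constraint

$$\{o:\phi(o)=e\}\ \cup\ \{o':\phi'(o')\ne e\}.$$

It has weight one. Together these constraints say that the two selected options satisfy $\phi(o)=\phi'(o')$.

For each coin bit, and each bit of a value read or written, create a free group with options $(\pi,e)$. Here $\pi$ is a permutation of the colors and $e\in\{0,1\}$. Use the device above to require that $e$ equals the bit, that the bit's vertex has color $\pi(e)$, and that each vertex $j$ of the triangle has color $\pi(j)$.

A legal round now reads a codeword of some $s$ and writes a codeword of some $s'$ with $\mathrm{Step}(s,r,s')$. The size of the game is $O(q^2\log q)+q\cdot\mathrm{poly}(|x|,\log\alpha)$, as required.

*The case $x\in\mathcal L$.* Start with a randomly masked codeword of a state in the set of Lemma 4.2(i), and stay in that set. In each round use a fresh uniform mask, and rename the colors by a fresh uniform permutation. The color of any fixed vertex is uniform given the past. So is the value written at any fixed $z$. The successive values written at $z$, the permutations, and the coins are mutually independent. This gives property 3 for the linking groups as well, so the game is perpetual.

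*The case $x\notin\mathcal L$.* Let $y_k$ be the inventory after $k$ legal rounds, where $y_0$ has at most $\kappa q$ tokens. Place $\omega(c)$ *pebbles* on each codeword $c$, where $\omega(c)$ is the largest integer such that $y_0(z,c(z))\ge\omega(c)$ for at least $q/2$ points $z$.

There are at most $4\kappa$ pebbles. Otherwise choose $4\kappa+1$ of them. Among its $q/2$ points, each of their codewords has at least $q/2-4\kappa p\ge q/4$ at which it differs from all the others. Counting tokens at these points gives at least $(4\kappa+1)q/4>\kappa q$ tokens, a contradiction.

We claim that the codeword read in each legal round carries a pebble, which we then move to the codeword written. Suppose this holds before round $k$. Let $d_k(c)$ be the number of times $c$ is written minus the number of times it is read in the first $k$ rounds. Then $d_{k-1}$ is the difference of two placements of at most $4\kappa$ pebbles. So $d_k$ is nonzero on at most $8\kappa+2$ codewords.

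Let $c$ be the codeword read in round $k$. Outside at most $(8\kappa+2)p<q/2$ points $z$, it differs from every other codeword on which $d_k$ is nonzero. At the remaining points,

$$0\le y_k(z,c(z))=y_0(z,c(z))+d_k(c).$$

Hence $\omega(c)+d_k(c)\ge0$. The codeword written is not $c$, so $\omega(c)+d_{k-1}(c)\ge1$. This is the number of pebbles on $c$ before the round, which proves the claim.

If $T$ rounds are legal, some pebble moves at least $2T_0$ times. By Lemma 4.2(ii), in some round $r$ is lucky for the state under some pebble. The positions of the pebbles are determined before $r$ is drawn. This event therefore has probability at most $4\kappa T\zeta=1/2$. □

**Theorem 4.4** *For every $\eta>0$, it is EXPTIME-hard to approximate $\mathsf{OPT}$ within $n^{1/2-\eta}$. In particular, no polynomial-time algorithm does so. For polynomially bounded data, the same task is PSPACE-hard. Both statements hold with all routing probabilities in $\{0,\frac12,1\}$.*

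**Proof:** Let $\mathcal L$ be EXPTIME-complete. Apply Lemma 4.3 with $\alpha=|x|^j$ for a constant $j$, and build the network with $T=80\alpha T_0$. Although $T$ is exponential, both $L$ and the bit lengths of the data are $O(\log(m\alpha T))$. The construction therefore takes polynomial time.

By (1), $n\le\alpha^2\,\mathrm{poly}(|x|,\log\alpha)$, where the degree of the polynomial does not depend on $j$. For a large enough constant $j$ and all long inputs, $n^{1/2-\eta}<\alpha/C$. By Theorem 3.3, the approximation decides whether $x\in\mathcal L$. The time hierarchy theorem gives P $\ne$ EXPTIME.

If $\mathcal L$ is PSPACE-complete instead, then $T$ is polynomial in $|x|$, and the data are polynomially bounded. □

## 5 Generalization to Succinct Policies

So far we have considered the optimal cost. One might still hope that some compact rule, such as an index formula, a decision tree, or a neural network, is always nearly optimal, even if it is hard to find. The same construction speaks against this.

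A policy is *stationary* if its efforts depend only on the current queue lengths. Call a family of stationary policies, one for each network, *succinct* if the following holds. For every $b$, the efforts in states with queue lengths below $2^b$ are rational numbers computed by a Boolea circuit of size polynomial in $b$ and the input length. The circuits need not be efficiently constructible. Recall that MA is the class of languages with short proofs that can be checked in randomized polynomial time.

**Theorem 5.1** *Let $\eta>0$. Suppose that a succinct family of policies has cost at most $n^{1/2-\eta}\,\mathsf{OPT}$ on the networks with polynomially bounded data constructed in Theorem 4.4. Then PSPACE = MA, and the polynomial hierarchy collapses.*

**Proof:** Let $\mathcal L$ be PSPACE-complete, and build the network for $x$. A proof that $x\in\mathcal L$ consists of a circuit and a queue-length vector $Q$ with $h^{\mathsf T}Q\le10\alpha\theta$. The entries of $Q$ are polynomially bounded.

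The checker starts in state $Q$ with a trigger just arriving, and simulates $T$ rounds under the circuit. It idles whenever the circuit returns infeasible efforts, and accepts if all the rounds are legal. By uniformization, the simulation takes an expected polynomial number of transitions. We reject if it takes 100 times as many, and we sample with total variation error at most $0.01$. Queue lengths stay polynomially bounded throughout, so a circuit of polynomial size describes all of the policy that is needed.

If $x\in\mathcal L$, the succinct policy has cost at most $n^{1/2-\eta}C\theta\le\alpha\theta$. By Lemma 3.2 and the Markov property, there is an admissible $Q$ from which it plays $T$ legal rounds with probability at least $0.7$. The checker then accepts with probability at least $0.68$.

If $x\notin\mathcal L$, the game is $(10\alpha q,T)$-losing, and the checker accepts any proof with probability at most $0.51$. Hence $\mathcal L\in$ MA. □

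## 6 Conclusions

For open multiclass networks with Poisson arrivals, exponential service times, and class-dependent linear holding costs, we have shown that

- the exponent in the guarantee $1/(1-\rho)$ of processor sharing is the best achievable in polynomial time, unless P = NP;
- with binary data and probabilistic routing, no polynomial-time algorithm approximates the optimal cost within $n^{1/2-\eta}$; and
- succinct stationary policies cannot always attain that factor, unless PSPACE = MA.

The approximation scheme for fluid relaxations therefore has no counterpart for the networks that they relax.

Our proofs use many stations and widely different holding costs. They leave open the case of a fixed number of stations, and the case of equal holding costs, in which the objective is mean delay. We also do not know whether the exponent $1/2$ in Theorem 4.4 can be increased.
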